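# How many installments? Scheduling multiple divisible loads on a linear network with availability dates is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gallet, Robert and Vivien [1] gave a linear program that optimally schedules several divisible loads on a heterogeneous linear network when the number of installments of each load is prescribed. We prove that the problem becomes undecidable when these numbers are left free. We keep their model: linear costs, one-port store-and-forward communications, a given order of the loads, and processor availability dates. No algorithm decides whether a deadline can be met, whether the infimum of the makespans is attained, or whether this infimum is at most a given rational. This holds for a fixed (large) number of processors and loads, with positive rational data. Consequently, when an optimal finite schedule exists, the number of installments it needs has no computable bound. The proof uses nonzero availability dates and concerns exact optimization only.

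**Keywords:** scheduling, divisible loads, linear networks, multiple installments, undecidability.

## 1 Introduction

Wong, Veeravalli and Barlas [3, 4] studied the distribution of divisible loads along a heterogeneous chain of processors. Gallet, Robert and Vivien [1, 2] showed that the strategies of [4] can fail, and replaced them by a linear program that is optimal for prescribed numbers of installments. They then asked what the best numbers are. Their Theorem 1 states that finitely many installments are never optimal. Its proof needs the second processor to wait for data at some point, which need not happen under the availability dates that their program allows. Their work gives no way to compute the best makespan over all numbers of installments, or to tell whether a given deadline can be met.

In this note we show that neither can be done. With availability dates, some instances have a finite optimal schedule and others do not, and no algorithm separates the two kinds. Meeting a deadline is undecidable as well, and so is comparing the optimal makespan with a rational number.

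The published negative results that we know for divisible loads are NP-hardness results, such as the one of Yang et al. [6] for star networks with start-up costs. Linear costs are usually regarded as the tractable case; see [5] for a survey. To our knowledge, no divisible load problem had been shown to be undecidable.

Our reduction starts from Conway's arithmetic iterations [7]. We simulate them by a piecewise affine recurrence, in the manner of [8, 9], and then relax this recurrence to linear inequalities. Hardness results for related convex systems appear in [10, 11]. Systems of inequalities between successive states are also known as linear-constraint loops [12]. Their termination from all initial states was recently shown to be undecidable over the integers [13] and decidable over the reals [14]. We need a given initial state and an error bound, so we prove this auxiliary step in full. Our contribution is to make a chain of processors enforce such a system, although the scheduler is free to choose every installment.

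Section 2 recalls the model and Section 3 presents the mechanism on four processors. Section 4 gives the main theorem and the reduction. Section 5 draws consequences, and Section 6 concludes. The two long proofs are in the appendices.

## 2 Problem and Notations

The platform is a chain $P_1,\dots,P_m$, in which link $l_i$ joins $P_i$ to $P_{i+1}$. A unit of data crosses $l_i$ in time $z_i$, and $P_i$ performs a unit of work in time $w_i$. Processor $P_i$ cannot compute before its availability date $\tau_i$. As in [1], this date does not restrict communications.

Initially $P_1$ holds $N$ loads, to be sent in a given order. Load $n$ has $V_{comm}(n)$ units of data and $V_{comp}(n)$ units of work. It is cut into $Q_n\ge1$ installments, each of which assigns a nonnegative fraction of the load to every processor.

We number the installments of all loads consecutively. *Message* $(i,k)$ carries over $l_i$ all the data of installment $k$ meant for $P_{i+1},\dots,P_m$. It starts at time $S(i,k)\ge0$, lasts $z_i$ times its volume, and ends at time $E(i,k)$. The schedule has makespan at most $T$ when, for all relevant $i$ and $k$,

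$$S(i+1,k)\ge E(i,k), \tag{1}$$

$$S(i,k+1)\ge E(i+1,k), \tag{2}$$

$$\tau_i+w_i\cdot(\text{total work of }P_i)\le T, \tag{3}$$

$$E(i-1,k)+w_i\cdot(\text{work of }P_i\text{ in installments }k,k+1,\dots)\le T. \tag{4}$$

Thus a processor receives an installment before forwarding it, and forwards it before receiving the next one. These constraints are the linear program of [1], after elimination of the computation dates. Following the text of [1], a share may be computed as soon as it has been received.

For $Q=(Q_1,\dots,Q_N)$, let $M(Q)$ be the least makespan, and let
$$M^*=\inf_Q M(Q).$$
Schedules have finitely many installments unless we say otherwise. We often describe an instant by the *time left* before a deadline.

## 3 An illustrative example

### 3.1 Splitting an installment can hurt

Take four processors and $z=(1,1,10)$. A first load, of volume 1, goes to $P_4$. A second load, of volume 10, goes to $P_2$. With one installment each, both arrive at time 12.

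Now cut the first load into two halves. The first half occupies $l_3$ until time 6, so the second half cannot leave $P_2$ before then. The second load therefore starts at time 6.5 and arrives at time 16.5.

Each intermediate processor holds only one installment in transit, whatever its size. Hence the halving step in the proof of Theorem 1 of [1] can delay later loads. We will use this effect to prevent the scheduler from splitting certain loads.

### 3.2 Three links make a clock

Consider three consecutive links of costs $z,z,z/2$ that carry the same volumes $f_k$. Suppose that $f_{k+1}=f_k/2$, and write $h_k=zf_k$. Installment $k$ can then cross the three links while the time left goes

$$\text{from }4h_k\text{ to }3h_k,\qquad\text{from }3h_k\text{ to }2h_k,\qquad\text{from }2h_k\text{ to }\tfrac32h_k. \tag{5}$$

This timetable satisfies (1) and (2) with equality. Conversely, when little time can be wasted, the volumes are forced to halve, as the next lemma shows.

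Take a schedule whose messages all end by time $T$, and append infinitely many empty installments, sent at time $T$. Let $t_k$ be the time left when installment $k$ enters the second of the three links. Put
$$R_k=\sum_{n>k}f_n,\qquad \alpha_k=t_k-z(f_k+2R_k),\qquad \beta_k=t_k-\tfrac32z(f_k+R_k).$$

**Lemma 1.** *The sequences $\alpha_k$ and $\beta_k$ are nonnegative and nonincreasing, and $\beta_k-\alpha_k=z(R_k-R_{k-1}/2)$.*

*Proof.* By (1) and (2),
$$t_k\ge t_{k+1}+zf_k+z\max(f_{k+1},f_k/2). \tag{6}$$
The two terms of the maximum give $\alpha_k\ge\alpha_{k+1}$ and $\beta_k\ge\beta_{k+1}$. Both sequences are eventually zero. The identity follows from $R_{k-1}=f_k+R_k$. ∎

### 3.3 Conclusion

We will put one clock at each end of the chain, with $J$ links between them. By (2), a message of installment $k$ in the far clock is followed by messages of installments $k+1,\dots,k+J$, each one link closer to $P_1$. The two clocks fix the time available for these $J$ messages.

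We thus obtain one linear inequality that slides along the sequence of installments, and whose coefficients are link costs of our choice. This inequality will carry a whole computation.

## 4 Undecidability

**Theorem 1.** *There are integers $m$ and $N$ such that each of the following questions is undecidable for instances with $m$ processors and $N$ loads, where all $z_i$, $w_i$, $\tau_i$, $V_{comm}(n)$, $V_{comp}(n)$ and $T$ are positive rationals.*

*(a) Is there a vector $Q$ with $M(Q)\le T$?*

*(b) Is there a vector $Q$ with $M(Q)=M^*$?*

*(c) Is $M^*\le T$?*

### 4.1 A sliding inequality

For $\sigma\ge0$, let $\mathcal W(\sigma)$ be the following system. Its unknowns are nonnegative reals $d_1,d_2,\dots$, and we set $d_n=0$ for $n\le0$.

$$\sum_{j=1}^Jc_jd_{k+j}\le b\,2^{-k}+\sigma\qquad(k\ge3-J), \tag{7}$$

$$w\sum_{n>k}d_n+c_1d_{k+1}\le\kappa\,2^{-k}+\sigma\qquad(k\ge0), \tag{8}$$

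$$\sum_{n\ge1}d_n\ge V-\sigma. \tag{9}$$

**Lemma 2.** *There are an integer $J\ge4$, an undecidable set $\mathcal H$ of positive integers, and an algorithm with the following property. From an integer $\nu\ge1$ and a sign, it computes positive rationals $c_1,\dots,c_J,b,V,\bar d,d^+$ and $w_0\ge1$. For some real number $d^*$, for every $w\ge w_0$, and for $\kappa=wV+c_1d^+$:*

*(i) If $\nu\notin\mathcal H$, then $d^*=\bar d$. If $\nu\in\mathcal H$, then $\bar d-d^*$ is nonzero and has the given sign.*

*(ii) $\mathcal W(0)$ has a solution with $\sum_n d_n=V$, $d_1=d^*\le1$ and $d_n\le2^{J-n}$. This solution satisfies (7) for every integer $k$.*

*(iii) For every $\sigma\ge0$, every solution of $\mathcal W(\sigma)$ satisfies $c_J(d^*-d_1)\le\sigma/20$.*

So $d^*$ is the least possible value of $d_1$, and relaxing the system lowers it only slightly. The proof is in Appendix A.

### 4.2 The instance

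Take the output of Lemma 2 and a large rational $w\ge w_0$. Appendix B imposes finitely many computable lower bounds on $w$. Define

$$s=\frac{\kappa+c_1/2}{3},\qquad b'=b+\sum_{j=1}^Jc_j2^{-j},\qquad k_0=1-J,$$

$$h_k=s2^{-k},\qquad h=h_{k_0},\qquad g_n=2^{J-n}(3s-b'),\qquad T=12h+1.$$

The numbers $g_n$ and $h_k$ are the beats of the near and far clocks. They are related by
$$2g_{k+J+1}=3h_k-b'2^{-k}. \tag{10}$$

**Links.** There are $m=J+7$ processors, and
$$(z_1,\dots,z_{J+6})=\left(1,\ 1,\ \tfrac12,\ \ c_J,\ c_{J-1},\dots,c_1,\ \ s,\ s,\ \tfrac s2\right).$$

**Loads.** There are $N=J+4$ loads, which we label $k_0,k_0+1,\dots,4$. Their data volumes are
$$v_{k_0}=5\cdot2^{-k_0},\qquad v_k=2^{-k}\ \ (k_0<k\le0),\qquad v_1=\tfrac32,\qquad v_3=v_4=g_3,$$
and $v_2$ is defined by
$$3h+3=\sum_{j=1}^Jc_j2^{-k_0-j}+c_J\bar d+\frac{v_2}2+3g_3. \tag{11}$$
The first load has three units of work per unit of data. All the others have one.

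**Processors.** We take $w_{J+4}=w$, and $w_i=1/2$ for all other $i$. Each processor gets a *capacity* $W_i$, and its availability date is $\tau_i=T-w_iW_i$.

| Processor | Position | Capacity |
|---|---|---|
| $P_4$ | just after the near clock | $v_1+v_2+v_3+v_4-1-V$ |
| $P_{J+4}$ | just before the far clock | $V$ |
| $P_m$ | end of the chain | $16\cdot2^{-k_0}$ |
| all others | | $0$ |

For large $w$, all volumes and availability dates are positive. The capacities add up to the total work, so $M^*\ge T$. A schedule has makespan $T$ exactly when every processor computes without interruption from its availability date until $T$.

**Theorem 2.** *For this instance:*

1. *If $d^*<\bar d$, then $M(Q)=T$ for some $Q$. The schedule can be chosen so that all constraints (4) are strict.*
2. *If $d^*=\bar d$, then $M^*=T$, but $M(Q)>T$ for every $Q$.*
3. *If $d^*>\bar d$, then $M^*>T$.*

The proof is in Appendix B. The unknown $d_n$ is the share of $P_{J+4}$ in installment $n$. A finite schedule needs some spare time to stop the near clock, and (11) provides spare time only if $d_1<\bar d$.

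*Proof of Theorem 1.* With the sign $+$, questions (a) and (b) have a positive answer if and only if $\nu\in\mathcal H$. With the sign $-$, question (c) has a positive answer if and only if $\nu\notin\mathcal H$. The numbers $m$ and $N$ do not depend on $\nu$. ∎

## 5 Consequences and possible extensions

The statements of this section use the values of $m$ and $N$ from Theorem 1, and allow availability dates.

**Corollary 1.** *For every computable function $F$, there is an instance $I$ that has an optimal schedule, but whose optimal schedules all use more than $F(|I|)$ installments. Here $|I|$ is the encoding length of $I$.*

*Proof.* Otherwise we could answer question (a) on the instances of Section 4.2 by solving the linear program of [1] for every $Q$ with $\sum_nQ_n\le F(|I|)$. ∎

By Theorem 1(c), no algorithm can turn each instance into a finite rational linear program of value $M^*$. The approach of [1] therefore has no exact extension to free numbers of installments.

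Start-up costs are proposed in [1] as the remedy for the defects of the linear model. A natural question about them is undecidable too.

**Corollary 2.** *Given an instance and a deadline $T$, it is undecidable whether $T$ can be met when every nonempty message pays a sufficiently small positive start-up cost.*

*Proof.* A schedule with start-up costs remains valid without them. In case 1 of Theorem 2, the schedule is finite and the constraints (4) are strict, so it absorbs small enough start-up costs. Hence the answer is positive exactly in case 1. ∎

Unrelated processors are another extension suggested in [1]. There, an availability date $\tau_i$ can be replaced by an initial load that has no data and that only $P_i$ can process, in time $\tau_i$. If such loads are allowed, the three questions of Theorem 1 remain undecidable with all processors available at time 0.

We leave open the case of uniform processors that are all available at time 0. In particular, we do not settle whether the statement of Theorem 1 of [1] holds in that case. Our proof also relies on constraint (2) and on the given order of the loads.

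## 6 Conclusion

On a linear network with availability dates, scheduling divisible loads is a linear program when the numbers of installments are prescribed, and is undecidable when they are free. The reason is that a chain with full buffers imposes the same linear inequality on every window of consecutive installments, and such an inequality can simulate a universal machine. Exact algorithms must therefore bound the number of installments or restrict the instances. Our result does not rule out approximation algorithms.

## Appendix A. Proof of Lemma 2

Symbols that do not occur in Section 4.1 are local to this appendix. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, coordinatewise; the constant $d^+$ is the only exception to this notation.

### A.1 A recurrence that predicts its own tests

We use Conway's theorem [7] in the following form. There are an integer $D\ge2$, a set $H\subset\{0,\dots,D-1\}$, and nonnegative integers $a_i,b_i$ for $i\notin H$, with two properties:

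- The rule $Dk+i\mapsto a_ik+b_i$, for $i\notin H$, sends positive integers to positive integers.
- The set $\mathcal H$ of integers $\nu\ge1$ whose iteration reaches a residue in $H$ is undecidable.

To get this form, take a FRACTRAN program with an undecidable halting problem, and let $D$ be a common multiple of its denominators.

**Lemma 3.** *There are integers $p_0,K\ge1$ with the following property. From $\nu$, a sign and a rational $\theta\in(0,1)$, one can compute rational data $A,a,x^0$ and an affine function $e(x)=e_0-\langle\omega,x\rangle$ with $\omega\in\{1,2\}^{p_0}$, such that:*

- *$\|Av\|_1\le K\|v\|_1$ for all $v$;*
- *the orbit $x^{r+1}=(Ax^r+a)^+$ stays in $[0,1]^{p_0}$, and $|e(x^r)|\le1$;*
- *$\Lambda=\sum_{r\ge0}\theta^re(x^r)$ is zero if $\nu\notin\mathcal H$, and is nonzero with the given sign if $\nu\in\mathcal H$.*

*Proof.* Consider a machine with a residue $i$ modulo $D$, a flag $\varphi$, and registers $\xi,\pi,\chi$ and $\xi_j,\pi_j$ for $j\notin H$. A *stage of value $n$* starts in the state
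$$i=\varphi=\chi=0,\qquad \xi=2^{-n},\qquad\pi=\theta^n,\qquad\xi_j=\pi_j=1.$$
The machine begins with a stage of value $\nu$. In each step, all assignments use the old values.

- If $\varphi=0$, set $\xi\leftarrow2\xi$, $i\leftarrow i+1 \bmod D$ and $\pi,\chi\leftarrow0$. If moreover $i=D-1$, set $\xi_j\leftarrow2^{-a_j}\xi_j$ and $\pi_j\leftarrow\theta^{a_j}\pi_j$ for all $j$.
- If $\varphi=1$, set $i\leftarrow0$ and $\xi_j,\pi_j\leftarrow1$. If $i\notin H$, set $(\xi,\pi,\chi)\leftarrow(2^{-b_i}\xi_i,\theta^{b_i}\pi_i,0)$. If $i\in H$, set $(\xi,\pi,\chi)\leftarrow(0,0,1)$.
- In both cases, set $\varphi\leftarrow(4\xi-1-3\varphi)^+$.

Suppose that a stage of value $n$ starts at time $r$. The flag is 0 until time $r+n$. At that time $\varphi=\xi=1$, $i=n\bmod D$, $\xi_j=2^{-a_j\lfloor n/D\rfloor}$ and $\pi_j=\theta^{a_j\lfloor n/D\rfloor}$. If $i\notin H$, the next step starts a stage whose value is the image of $n$. If $i\in H$, then $\chi=1$ at the next instant only, and $\xi=\pi=\varphi=0$ from that instant on. All registers stay in $[0,1]$.

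Put $e=\pi-\varphi\pm\chi$, with the given sign. At most one of its terms is nonzero at any time. Each stage contributes $\theta^r\theta^n-\theta^{r+n}=0$ to $\Lambda$, so only $\chi$ can make $\Lambda$ nonzero.

It remains to encode the machine. The *type* of a step is the pair $t=(i,\varphi)$. The coordinates of $x$ are $\varphi$ and, for each type $t$ and each register $y$, a pair $(x_{t,y},\bar x_{t,y})$. This pair equals $(y,1-y)$ if the preceding step had type $t$, and $(0,0)$ otherwise. At time 0 we take $(0,1)$ as the preceding type.

The registers, and the indicator of each value of the current residue, are linear functions of $x$. Hence, for each $t$, there is an affine function $G_t(x)$ that equals 0 if the coming step has type $t$, and is at most $-1$ otherwise. Let $U_{t,y}(x)\in[0,2]$ be the value that a step of type $t$ would give to $y$. It is affine in $x$, and the new pair is
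$$\big((U_{t,y}+2G_t)^+,\ (1-U_{t,y}+2G_t)^+\big).$$
This defines $A$ and $a$, with entries bounded independently of $\theta$ and $\nu$.

Finally, give weight 2 to the coordinates $\bar x_{t,\pi}$. Also give weight 2 to the $\bar x_{t,\chi}$ if the sign is $+$, and to the $x_{t,\chi}$ if it is $-$. Give weight 1 to all other coordinates. Along the orbit, $\langle\omega,x\rangle$ equals a constant minus $(\pi-\varphi\pm\chi)$. ∎

### A.2 Relaxation to linear inequalities

Let $p=p_0+3$ and $K_1=3p_0+2$, and assume $\theta\le1/(3K)$. For $y=(x,\beta,\delta,\gamma)\in\mathbb R^p$ and a successor $y'$, consider the $3p_0+4$ inequalities

$$\begin{gathered}x'\ge Ax+a,\qquad x'\ge0,\qquad x\ge x^0-\delta\mathbf 1,\qquad\delta\ge0,\\ \beta\le e(x)+\theta\beta',\qquad\gamma\le\beta-3p_0\delta,\qquad\gamma'\le-K_1.\end{gathered} \tag{12}$$

**Lemma 4.** *(a) There is a sequence $y_r\in[-K_1,K_1]^p$ whose consecutive pairs satisfy (12), with $\gamma_0=\Lambda$ and $\gamma_r=-K_1$ for $r\ge1$.*

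*(b) Suppose that $\sum_r\theta^r\|y_r\|_1<\infty$, and that $(y_r,y_{r+1})$ violates each inequality of (12) by at most $\varepsilon_r\ge0$. Then $\gamma_0\le\Lambda+(6p_0+2)\sum_r\theta^r\varepsilon_r$.*

*Proof.* (a) Take $x_r=x^r$ and $\beta_r=\sum_{j\ge0}\theta^je(x^{r+j})\in[-2,2]$. Take $\delta_0=0$, and $\delta_r=1$ for $r\ge1$.

(b) Let $\mathcal E=\sum_r\theta^r\varepsilon_r$, $\Delta_r=x_r-x^r$ and $D^\pm=\sum_r\theta^r\|\Delta_r^\pm\|_1$. The first line of (12) gives
$$\|\Delta_0^-\|_1\le p_0(\delta_0+\varepsilon_0),\qquad\|\Delta_{r+1}^-\|_1\le K\|\Delta_r\|_1+p_0\varepsilon_r.$$
Summing with weights $\theta^r$, we get $D^-\le p_0\delta_0+2p_0\mathcal E+(D^++D^-)/3$. Equivalently,
$$2D^--D^+\le3p_0\delta_0+6p_0\mathcal E.$$
Iterating the inequality on $\beta$, and using $\omega\in\{1,2\}^{p_0}$, we get
$$\beta_0\le\sum_r\theta^re(x_r)+\mathcal E\le\Lambda+2D^--D^++\mathcal E.$$
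We conclude with $\gamma_0\le\beta_0-3p_0\delta_0+\mathcal E$. ∎

### A.3 Folding the system into one inequality

Put
$$L=3p_0+5,\quad B=(p+1)L,\quad J=2B+1,\quad q=2^{-B},$$
$$\theta=\min\left(\frac q4,\frac1{3K}\right),\quad b=1+\frac q2,\quad V=\frac1{1-q}.$$
Let $K_2=2pK_1$. Choose a rational $\eta>0$ so small that $\lambda=2\eta K_2$ satisfies $J2^{L+B}\lambda\le1/2$. In particular, $\lambda\le q$.

**States.** For $u=(u_0,\dots,u_p)$, write $|u|=\sum_tu_t$. We define an affine bijection $\iota$ from $\mathbb R^p$ onto the hyperplane $|u|=1$. Set $u_0=1-\eta(K_2+\gamma)$. The coordinates $u_1,\dots,u_{p-1}$ are obtained from the other coordinates of $y$ by the map $v\mapsto\eta(K_1+v)$. The coordinate $u_p$ completes the sum to 1.

On $[-K_1,K_1]^p$ we have $u\ge0$ and $1-\lambda\le u_0\le1$. Set
$$\bar d=1-\eta K_2,\qquad d^+=\bar d+\eta K_1,\qquad d^*=\bar d-\eta\Lambda.$$
Then $\frac12\le d^*\le d^+\le1$, and (i) follows from Lemma 3.

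**Coefficients.** Number the inequalities (12) from 1 to $L-1$. Through $\iota$, the amount by which the $i$th one is violated is a linear form
$$F_i(u,u')=\sum_{t=0}^pF_{i,t}\,u_t+q\sum_{t=0}^pF_{i,p+1+t}\,u'_t,$$
where constants are absorbed using $|u|=1$. Choose a rational $\epsilon>0$ with $\epsilon|F_{i,t}|\le1/8$ for all $i$ and $t$. Let $\rho_t=1$ for $0\le t\le p$, and $\rho_t=1/2$ for $p<t\le2p+1$. Define
$$c_{1+tL}=(1-\zeta)\rho_t,\qquad c_{1+tL+i}=2^i(\rho_t+\epsilon F_{i,t})\quad(1\le i<L),\qquad c_J=\frac{\zeta b}{q^2d^+}.$$
The rational $\zeta>0$ is fixed in A.5. We already require $\zeta\le1/8$ and $c_J\le1$.

**Blocks.** For $r\ge0$, *block $r$* consists of the indices $rB+1,\dots,(r+1)B$. Its *main* indices are $rB+1+tL$ for $0\le t\le p$, and the first of them is its *leader*. Given a sequence $d$, put $u_{r,t}=q^{-r}d_{rB+1+tL}$. Let $o_r$ be $q^{-r}$ times the sum of the other terms of the block.

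Let $k=rB-i$, with $r\ge0$ and $0\le i<L$. The main indices contribute to the left side of (7) exactly $2^{-k}$ times

$$|u_r|+\tfrac q2|u_{r+1}|+\epsilon F_i(u_r,u_{r+1})\qquad\text{if }i\ge1, \tag{13}$$

$$(1-\zeta)\left(|u_r|+\tfrac q2|u_{r+1}|\right)+\zeta b\,u_{r+2,0}/d^+\qquad\text{if }i=0. \tag{14}$$

### A.4 Proof of (ii)

Take $u_r=\iota(y_r)$, with $y_r$ from Lemma 4(a), and $o_r=0$. Then $\sum_n d_n=V$, $d_1=d^*$ and $d_n\le2^{B-n}$. Also $u_{r,0}=d^+$ for $r\ge1$. The expressions (13) and (14) are at most $b$, which proves (7) for the corresponding $k$.

Every other $k$ has the form $rB+tL-i$, with $0\le t\le p$ and $0\le i<L$, where $t\ge1$ or $r<0$. The window $k+1,\dots,k+J$ then contains no leaders other than those of blocks $r+1$ and $r+2$.

- If $t\ge1$, these leaders contribute at most $\frac54\,2^iq^{r+1}b\le\frac54\,2^{-L}b2^{-k}$.
- If $t=0$ and $r<0$, they contribute at most $(\frac58q+2\zeta b)2^{-k}$.

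Both bounds are at most $b2^{-k}/2$. Every other term satisfies $d_n\le\lambda2^{B-n}$, and $c_j\le2^L$. These terms therefore contribute at most $J2^{L+B}\lambda2^{-k}\le2^{-k}/2$. This proves (7) for all $k$.

For (8), it is enough to show that $\sum_{n>k}d_n\le V2^{-k}$ and $d_{k+1}\le d^+2^{-k}$. This is immediate when $k=rB$. When $rB<k<(r+1)B$, we have $2^{-k}\ge2q^{r+1}$, while
$$\sum_{n>k}d_n\le\lambda q^r+Vq^{r+1}\le2Vq^{r+1},\qquad d_{k+1}\le\lambda q^r\le q^{r+1}.$$

### A.5 Proof of (iii)

Let $d$ solve $\mathcal W(\sigma)$, with $w\ge1$. Its sum is finite by (8). We measure the volume sent ahead of schedule, and the deficit of the leaders, by
$$\Gamma_r=q^{-r}\Big(\sum_{n\le rB}d_n-V(1-q^r)\Big),\qquad\mu_r=\max(d^+-u_{r,0},\,0)\ \ (r\ge1),\qquad\mu_0=0.$$
Then $\Gamma_0=0$ and
$$|u_r|+o_r=1+q\Gamma_{r+1}-\Gamma_r. \tag{15}$$

For a real sequence $(v_r)$, let $\|v\|$ be the sum of the absolute values of the terms $\theta^rv_r$. All our sequences are $O(q^{-r})$, so their norms are finite. Put
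$$\Xi=\sigma+(\zeta+1/w)\|\mu\|.$$
Below, $C$ denotes computable constants that do not depend on $\zeta$, $w$, $\sigma$ or $d$.

**Each block has almost the right volume.** Inequality (8) at $k=rB$, together with (9) and $c_1\le1$, gives
$$\Gamma_r^-\le\mu_r/w+2\sigma q^{-r}.$$
Hence $\|\Gamma^-\|\le C\Xi$.

In (7) at $k=rB$, the indices that are not main have coefficients at least $7/4$ in block $r$, and at least $3/4$ in block $r+1$. With (14), this yields
$$|u_r|+\tfrac32o_r+\tfrac q2\left(|u_{r+1}|+o_{r+1}\right)\le b+2\sigma q^{-r}+8\zeta\mu_{r+2}.$$
Substituting (15), we get
$$\tfrac q2\Gamma_{r+1}+\tfrac{q^2}2\Gamma_{r+2}+\tfrac12o_r\le\Gamma_r+2\sigma q^{-r}+8\zeta\mu_{r+2},$$
and therefore
$$\tfrac q2\Gamma_{r+1}^++\tfrac12o_r\le\Gamma_r^++\Gamma_{r+1}^-+\Gamma_{r+2}^-+2\sigma q^{-r}+8\zeta\mu_{r+2}.$$
Multiply by $\theta^r$ and sum over $r$. The first term on the left sums to $\frac q{2\theta}\|\Gamma^+\|\ge2\|\Gamma^+\|$. It follows that $\|\Gamma\|+\|o\|\le C\Xi$. By (15), the sequence $|u_r|-1$ also has norm at most $C\Xi$.

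**The blocks almost satisfy (12).** Change the last coordinate of $u_r$ so that its coordinates sum to 1, and let $y_r$ be the preimage of the result under $\iota$. Thus $u_{r,0}=\bar d-\eta\gamma_r$.

For $1\le i<L$, we may use (7) at $k=rB-i$, because $1-L\ge3-J$. By (13),
$$\epsilon F_i(u_r,u_{r+1})\le(1-|u_r|)+\tfrac q2(1-|u_{r+1}|)+\sigma q^{-r}.$$
So the $y_r$ satisfy (12) with errors $\varepsilon_r$ such that $\sum_r\theta^r\varepsilon_r\le C\Xi$.

The last inequality of (12) gives $\mu_{r+1}=\eta(\gamma_{r+1}+K_1)^+\le\eta\varepsilon_r$. Lemma 4(b) bounds $d^*-d_1=\eta(\gamma_0-\Lambda)$. Hence, for one computable constant $C_1$ independent of $\zeta$ and $w$,
$$\|\mu\|\le C_1\Xi,\qquad d^*-d_1\le C_1\Xi.$$

Now choose $\zeta$ small and $w_0$ large, so that $\zeta+1/w_0\le1/(2C_1)$ and $c_J\le1/(40C_1)$. For $w\ge w_0$ we get $\Xi\le\sigma+\Xi/2$, that is, $\Xi\le2\sigma$. Therefore $c_J(d^*-d_1)\le\sigma/20$. ∎

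## Appendix B. Proof of Theorem 2

Here $O(\cdot)$ hides computable constants that depend only on the output of Lemma 2. They do not depend on $w$, whereas $s$ and $h$ grow linearly with $w$. By (10) and (11),
$$g_3=\tfrac34h+O(1),\qquad v_2=\tfrac32h+O(1).$$
We take $w$ so large that $s\ge\max(6,\ b',\ 4\sum_jc_j)$, and that the comparisons below involving $O(\cdot)$ hold.

*Diagonal $k$* is the sequence of messages
$$(J+4,k),\ (J+3,k+1),\ \dots,\ (4,k+J),\ (3,k+J+1),\ (2,k+J+2),\ (1,k+J+3).$$
By (2), these messages occur in this order. For $1\le j\le J$, the message of installment $k+j$ in this diagonal uses the link of cost $c_j$.

### B.1 Lower bound

Call a schedule *$\Delta$-balanced* if each processor receives exactly its capacity, and (4) holds with the deadline $T+\Delta$.

A schedule of makespan $T+\Delta_0$ can be made $C_0\Delta_0$-balanced, where $C_0$ depends only on the instance. Indeed, by (3), the work of each processor exceeds its capacity by at most $2\Delta_0$. Reassign this excess, within the same installments, to the processors that are below capacity. The durations of all messages and computations increase in total by at most a constant times $\Delta_0$, and no event needs to be delayed by more than this total.

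The lower bounds in cases 2 and 3 therefore follow from the next claim.

**Claim.** *If a $\Delta$-balanced schedule exists with $0\le\Delta\le1$, then $c_J(\bar d-d^*)+3\Delta>0$.*

Time left is measured to $T+\Delta$, and we append empty installments as in Lemma 1. Number the installments so that the last installment of the first load has index $k_0$. We use the following notation.

- Installment $k$ has volume $x_k$ on the last three links, and $y_k$ on the first three.
- $X_k=\sum_{n>k}x_n$ and $Y_k=\sum_{n>k}y_n$.
- For $n\ge1$, $d_n$ is the share of $P_{J+4}$ in installment $n$. For $n\le0$, $d_n=0$.
- $a_k$ is the time left at $E(J+4,k)$, and $e_n$ is the time left at $S(3,n)$.
- $t_k,\alpha_k,\beta_k$ refer to Lemma 1 on the last three links, and $t'_k,\alpha'_k,\beta'_k$ to Lemma 1 on the first three.

Following a diagonal, we obtain
$$a_k\ge\sum_{j=1}^Jc_j(x_{k+j}+d_{k+j})+e_{k+J+1},\qquad e_n\ge\frac{y_n}2+t'_{n+1}. \tag{16}$$

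**Step 1: the first load.** Let $\mu$ be the volume of its data that does not reach $P_m$. Since $P_m$ receives exactly its capacity, $X_{k_0}=2^{-k_0}+3\mu$. Links $l_{J+4}$ and $l_{J+5}$ are never active together, so
$$E(J+4,k_0)\ge2s(v_{k_0}-\mu)-sx_{k_0}.$$
This gives $a_{k_0}\le2h+1+\Delta+2s\mu+sx_{k_0}$. Put
$$\sigma_1=a_{k_0}-\tfrac32s(x_{k_0}+X_{k_0}).$$
Then $\sigma_1\ge\beta_{k_0}\ge0$. Eliminating $x_{k_0}$, we obtain
$$a_{k_0}\le3h+3+3\Delta-2\sigma_1-3s\mu. \tag{17}$$

**Step 2: loads $k_0+1,\dots,3$ are not split.** Use (16), then (6) with the maximum replaced by the mean, and then $\alpha'_4\ge0$:
$$a_{k_0}\ge e_2\ge\tfrac12y_2+\tfrac54y_3+\tfrac32y_4+2Y_4.$$
Load 2 lies in installments of index at least 2, and load 3 in installments of index at least 3. If one of the loads $k_0+1,\dots,3$ has two or more installments, then load 4 lies in installments of index at least 5. In that case
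$$a_{k_0}\ge\tfrac12v_2+\tfrac54v_3+2v_4=3h+\tfrac3{16}h+O(1),$$
which contradicts (17). So installment $k$ is the whole of load $k$, for $k_0<k\le3$.

Put
$$\sigma_2=\alpha'_3=t'_3-3g_3,\qquad\sigma=2\sigma_1+3s\mu+\sigma_2.$$

**Step 3: the near clock.** By Lemma 1, $Y_n\ge Y_{n-1}/2-\sigma_2$ for $n\ge4$. Since $Y_3=g_3$, we get $Y_n\ge g_n-2\sigma_2$ for $n\ge3$. The schedule is finite, so $Y_n=0$ for some $n$. Hence $\sigma_2>0$, and therefore $\sigma>0$.

Moreover, $\beta'_{n+1}\ge0$ and (16) give
$$e_n\ge\tfrac12y_n+\tfrac32Y_n=\tfrac12Y_{n-1}+Y_n\ge2g_n-3\sigma\qquad(n\ge4). \tag{18}$$

**Step 4: the far clock.** We have $x_{k_0+1}\le v_{k_0+1}\le X_{k_0}/2$. By Lemma 1, this gives $\alpha_{k_0+1}\le\beta_{k_0+1}\le\sigma_1$. It follows that $s|X_n-X_{n-1}/2|\le\sigma_1$ for all $n>k_0$. By induction,
$$s|X_n-2^{-n}|\le\sigma\qquad(n\ge k_0).$$
Thus $x_n\ge2^{-n}-2\sigma/s$ for $n>k_0$, and
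$$\sum_jc_jx_{k+j}\ge\sum_jc_j2^{-k-j}-\frac\sigma2\qquad(k\ge k_0). \tag{19}$$
Message $(J+4,k)$ follows message $(J+5,k-1)$, so
$$a_k\le t_{k-1}-sx_{k-1}-sx_k=\alpha_{k-1}+s(X_{k-1}+X_k)\le3h_k+3\sigma\qquad(k\ge k_0+2). \tag{20}$$

**Step 5: the sequence $d$ solves $\mathcal W(7\sigma)$.** For $k\ge k_0+2=3-J$, insert (18), (19) and (20) into (16). With (10), this gives (7).

For $k\ge0$, constraint (4) for $P_{J+4}$ gives
$$w\sum_{n>k}d_n\le a_k-c_1(x_{k+1}+d_{k+1}).$$
With Step 4 and $\kappa=3s-c_1/2$, this gives (8).

The installments $n\ge1$ contain $v_1+v_2+v_3+v_4$ units of work. At most $W_4$ of them go to $P_4$, and $X_0\le1+\sigma/s$ go to $P_m$. This gives (9).

**Step 6: diagonal $k_0$.** By (16) and (19),
$$a_{k_0}\ge\sum_jc_j2^{-k_0-j}-\frac\sigma2+c_Jd_1+\frac{v_2}2+3g_3+\sigma_2.$$
Comparing with (17) and using (11), we get $\sigma/2\le c_J(\bar d-d_1)+3\Delta$. By Step 5 and Lemma 2(iii), $c_J(d^*-d_1)\le7\sigma/20$. Hence
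$$0<\frac{3\sigma}{20}\le c_J(\bar d-d^*)+3\Delta,$$
which proves the claim.

### B.2 Construction of the schedule

Assume $d^*\le\bar d$, and let $d$ be the sequence of Lemma 2(ii). Put
$$\sigma=\min\left(\tfrac12,\ \tfrac16c_J(\bar d-d^*)\right).$$
We first build a schedule with installments indexed by all integers, and then make it finite. Time left is now measured to $T-\sigma$.

**Shares.** Processor $P_m$ receives the data volumes
$$x_k=2^{-k}\ \ (k>k_0),\qquad x_{k_0}=\frac{h+2-4\sigma}s,\qquad x_k=(v_{k_0}-x_{k_0})2^{k-k_0}\ \ (k<k_0).$$
Processor $P_{J+4}$ receives $d_k$. Processor $P_4$ receives $y_k-x_k-d_k$, where
$$y_k=x_k\ \ (k\le0),\qquad y_1=v_1,\qquad y_2=v_2,\qquad y_k=g_k\ \ (k\ge3).$$
These shares are nonnegative. The installments $k\le k_0$ make up the first load, the installments $k\ge4$ make up the last one, and every other load is one installment. Each processor receives exactly its capacity, so (3) holds.

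**The last three links.** For $k>k_0$, use timetable (5). Let message $(J+6,k_0)$ end with time left $\frac32h$, and put message $(J+5,k_0)$ immediately before it. Before that, $l_{J+4}$ and $l_{J+5}$ alternate without idle time. Each message on $l_{J+6}$ starts as soon as its data has crossed $l_{J+5}$.

Constraints (1) and (2) hold on these links, because $sx_{k_0}\ge h$ and $x_{k+1}\ge x_k/2$ for $k<k_0$. The times left at $E(J+4,k)$ are $a_k=3h_k$ for $k>k_0$, and
$$a_{k_0}=3h+3-6\sigma,\qquad a_{k_0-1}=6h+O(1),\qquad a_{k_0-2}=9h+O(1).$$
As $k\to-\infty$, $a_k$ tends to $a_{k_0}+s(2v_{k_0}-x_{k_0})=T-2\sigma$. So all these messages lie in the interval $[\sigma,T-\sigma]$.

**Short messages.** Call a message *short* if it uses one of $l_4,\dots,l_{J+3}$, or if it uses one of $l_1,l_2,l_3$ and belongs to an installment $n\le1$. Send the short messages of diagonal $k$ one after the other, starting at $E(J+4,k)$.

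For all $n$ we have $x_{n+1}\le2x_n$ and $d_n\le2^Jx_n$, and also $y_1=3x_1$. The short messages of diagonal $k$ therefore last $O(x_k)\le sx_k$ in total, so they end before $S(J+4,k+1)$. Constraint (2) relates consecutive messages of one diagonal, and constraint (1) relates a message of one diagonal to a message of the next. Both therefore hold among all the messages placed so far.

**The remaining messages.** For $n\ge3$, use timetable (5) on the first three links, with $g_n$ in place of $h_n$. For installment 2, place the three messages as follows.

- Message $(3,2)$ ends with time left $3g_3=\frac32g_2$.
- Message $(2,2)$ ends with time left $\max(4g_3,\ 3g_3+v_2/2)=3h+O(1)$.
- Message $(1,2)$ comes immediately before message $(2,2)$.

These messages satisfy (1) and (2) among themselves. Four kinds of constraints tie them to short messages.

- Messages $(2,2)$ and $(1,2)$ start with time left $\frac92h+O(1)$ and $6h+O(1)$. They must follow $(3,1)$ and $(2,1)$. These lie in diagonals $k_0-1$ and $k_0-2$, and end with time left $6h+O(1)$ and $9h+O(1)$.
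- Message $(3,2)$ must follow $(4,1)$. By (11), message $(4,1)$ ends with time left $v_2/2+3g_3+c_J(\bar d-d^*)-6\sigma$. This is at least $v_2/2+3g_3$, as required.
- For $n=k+J+1\ge3$, message $(3,n)$ must follow $(4,n-1)$. By (7) and (10), the latter ends with time left at least $3h_k-b'2^{-k}=2g_n$, as required.
- For $n=k+J+1\ge2$, message $(4,n)$ must follow $(3,n)$. Message $(3,n)$ ends with time left $\frac32g_n$. Since $s\ge b'$, this is at least $\frac32h_k=a_{k+1}$, and $(4,n)$ lies in diagonal $k+1$.

**Computations.** We check (4) with the deadline $T-\sigma$. It is trivial for the processors of capacity zero.

- For $k\ge0$, processor $P_{J+4}$ receives installment $k+1$ with time left $\kappa2^{-k}-c_1d_{k+1}$. This is enough by (8). Earlier installments bring it no work.
- Processor $P_4$ receives installment $n\ge3$ with time left $\frac32g_n$, and needs at most $g_n$. It receives earlier installments with time left at least $\frac94h+O(1)$, and needs $\frac32h+O(1)$ in all.
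- Processor $P_m$ receives installment $k>k_0$ with time left $\frac32h_k$, and needs $2^{-k}$. It receives earlier installments with time left at least $\frac32h$, and needs $8\cdot2^{-k_0}$ in all.

**A finite schedule.** For a large integer $R$, merge all installments of index less than $-R$ into one, and all installments of index greater than $R$ into another. Both merged volumes tend to zero as $R$ grows. The other messages keep their dates, and their constraints (4) are unchanged.

If $d^*<\bar d$, then $\sigma>0$. For large $R$, the first merged installment crosses the whole chain before time $\sigma/2$. The last one is sent from time $T-\sigma$ on, and is computed before $T-\sigma/2$. The makespan is $T$ and all constraints (4) are strict. This proves case 1.

If $d^*=\bar d$, then $\sigma=0$. Delay all messages by an arbitrary $\varepsilon>0$, and merge in the same way. For large $R$ the makespan is at most $T+2\varepsilon$, so $M^*=T$. Together with B.1, this completes the proof. ∎
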